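# How Many Clusters Does the Goodness-of-fit Test for Latent Block Models Select When There Are None?

Claude

*Autonomous unpublished manuscript*

## Abstract

The row and column cluster numbers of a latent block model can be chosen by raising them until a Tracy–Widom goodness-of-fit test accepts. The theory of this procedure presumes that the clusters exist. In this study, we determine what it returns when an $n\times p$ Gaussian matrix, with $n,p\propto m$, has a smooth mean and no clusters. Whatever the clustering algorithm, it cannot stop before order $\sqrt m$. For algorithms that sort the row and column means, we find a threshold, free of the noise level, that decides whether it stops at this order. Below the threshold, we compute the selected numbers for two such algorithms, constants included. For a hierarchical algorithm, we also obtain their joint limit law. The fluctuations have order $m^{1/6}$ and are described by a $2\times2$ random matrix associated with the critical Baik–Ben Arous–Péché transition.

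## 1 Introduction

A latent block model (LBM) describes a relational data matrix by a partition of its rows, a partition of its columns, and one distribution for each resulting block. Watanabe and Suzuki [19] proposed to test a pair of cluster numbers by standardizing the entries within each estimated block and computing the largest singular value. Candidate pairs are examined in increasing order of their sum, and the first accepted pair is reported. If the data follow an LBM with finitely many blocks, the statistic has a Tracy–Widom limit at the true pair. It diverges at the earlier pairs when the block means are separated.

In many applications, rows and columns differ by degree rather than by type. Users are more or less generous, for example, and movies are more or less popular. Every block model is then false, but the procedure may still report a pair $(\hat K,\hat H)$. What does this pair measure? A power theorem for fixed cluster numbers only says that it diverges. To locate it, one has to follow the test at the Tracy–Widom scale through order $m$ misspecified models with data-dependent partitions.

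In this study, we carry out this analysis for a smooth mean function with Gaussian noise. There are three conclusions.

1. No clustering algorithm can make the procedure stop before order $\sqrt m$ (Theorem 4.1).
2. For sorting algorithms, acceptance is decided by two spike strengths, one for rows and one for columns (Theorem 4.2). Each combines a discretization error, which decreases with the cluster number, and a sorting error, which does not. This gives a sharp criterion for stopping at order $\sqrt m$ and formulas for $\hat K$ and $\hat H$ (Theorem 4.3).
3. For a nested family of partitions, the rescaled acceptance region is bounded by a random hyperbola. The testing order of [19] selects a point of tangency, whose limit law we identify (Theorem 4.4).

Section 2 states the model and the assumptions, and Section 3 reviews related work. Section 4 contains the theorems and their proofs, with the technical lemmas deferred to the appendices. Section 5 gives examples. We discuss limitations in Section 6 and conclude in Section 7.

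## 2 Problem setting and statistical model without clusters

We observe
$$A=F+Z\in\mathbb R^{n\times p},\qquad F_{ij}=f(x_i,y_j).$$
Given $K$ row clusters and $H$ column clusters, let $P$ and $Q$ be the orthogonal projections that average within row and column clusters. We write $n_k,p_h$ for the cluster sizes, $N_{kh}=n_kp_h$, and $X_{kh}$ for the $(k,h)$th block of a matrix $X$. The statistic of [19] is defined by
$$R=A-PAQ,\qquad \hat S_{kh}=\frac{\|R_{kh}\|_F}{\sqrt{N_{kh}}},\qquad \hat Z_{kh}=\frac{R_{kh}}{\hat S_{kh}},\qquad T=\frac{\|\hat Z\|^2-a}{b},$$
where $0/0=0$, $a=(\sqrt n+\sqrt p)^2$ and $b=(\sqrt n+\sqrt p)(n^{-1/2}+p^{-1/2})^{1/3}$.

Fix $\alpha\in(0,1)$, and let $t$ be the upper $\alpha$ quantile of the Tracy–Widom law $TW_1$. Put $s_+=\sqrt a$ and $s=\sqrt{a+bt}$. A pair $(K,H)$ is accepted if $\|\hat Z\|<s$. The selected pair $(\hat K,\hat H)$ is an accepted pair with the smallest sum, with ties broken arbitrarily.

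**Assumptions.**

(i) $n=m$ and $p=\lfloor\gamma m\rfloor$, where $\gamma>0$ is fixed and $m\to\infty$.

(ii) The unobserved $x_i,y_j$ are uniform on $[0,1]$, the $Z_{ij}$ are standard normal, and all are independent. Since $T$ is scale invariant, noise level $\sigma$ is covered by replacing $f$ with $f/\sigma$.

(iii) $f\in C^\infty([0,1]^2)$, and the marginals $g_1(x)=\int f(x,y)\,dy$ and $g_2(y)=\int f(x,y)\,dx$ have positive derivatives on $[0,1]$.

(iv) Except in Theorem 4.1, the partitions come from a *sorting algorithm*. It sorts the rows by their sample means and cuts the list into $K$ consecutive groups. The cuts may depend on the row means. For some constant $C_0$, the group sizes lie in $[n/(C_0K),C_0n/K]$ whenever $K\le m^{2/3}$. Columns are treated in the same way.

Two sorting algorithms will give explicit constants.

- The *equal-size algorithm* cuts at the ranks $\lfloor nk/K\rfloor$. For it we set $d(K)=K^{-2}$.
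- The *bisection algorithm* cuts at the ranks $\lfloor nq\rfloor$, where $q$ runs over the first $K-1$ terms of the van der Corput sequence $\frac12,\frac14,\frac34,\frac18,\frac58,\dots$. Its partitions are nested. For it we let $d$ be the piecewise linear interpolation of $K^{-2}$ between consecutive powers of two.

In both cases $d(K)$ equals $\sum_k(n_k/n)^3$ up to rounding.

These algorithms can be given the consistency property required in [19]. Whenever the sorted means have exactly $K-1$ gaps longer than $m^{-1/4}$, cut at those gaps instead, in the spirit of [7]. This recovers an LBM whose clusters have distinct marginal means. In our model such gaps are absent with overwhelming probability, so the results are unchanged.

**Notation.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Inequalities between symmetric matrices refer to quadratic forms. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-q})$ for every $q$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le m^{q}Y$ w.o.p. for every $q>0$. Such bounds survive a union over polynomially many cases. Constants $c,C$ may change between lines.

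In any dimension, $e$ is the constant unit vector and $J=I-ee^\top$. For an $n\times p$ matrix $X$, we set
$$L(X)=X-JXJ,\qquad X^\sharp=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
Thus $L$ is the orthogonal projection that retains the row and column means.

## 3 Relation to existing works

**Tests for block models.** Tracy–Widom tests were developed for networks by Bickel and Sarkar [3] and Lei [14], and for rectangular matrices in [19, 20]. Their null theory assumes a correct model and consistent clustering. Lei allows $K=O(n^{1/6-c})$ communities, and Hu, Chen and Zhu [11] extend this to $K=o(n^{1/6})$. Zhang and Amini [21] prove consistency of a chi-square test against latent variable alternatives. These results do not locate the first accepted model when all candidates are false. Our analysis takes place at $K,H\asymp\sqrt m$, with no correct partition to recover.

**Block approximation of smooth functions.** Olhede and Wolfe [15] treat block models as histograms and choose the bandwidth through the mean squared error. Chan and Airoldi [9] build such histograms by sorting degrees, under a monotonicity condition like (iii). For Lipschitz graphons, order $\sqrt m$ clusters balance the two squared-error terms [10]. The order $\sqrt m$ is therefore familiar from estimation, as is stopping when a residual reaches the noise level [4]. The threshold, constants and limit law below come from measuring the residual in operator norm.

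**Spiked random matrices.** The outlier transition is due to Baik, Ben Arous and Péché [1]. We use the usual reduction of a low-rank perturbation to a compressed resolvent, as in [2]. Bloemendal and Virág [6] obtained the critical limit laws for several real spikes, and their theorem is an input to ours. Bykhovskaya, Gorin and Sodin [8] describe a critical spike by the edge limit of a resolvent entry, which they call the Airy–Green function. Our limiting matrix is a $2\times2$ counterpart of that object. Here the stopping rule itself drives two spikes to criticality.

## 4 Cluster numbers selected by the sequential test

We begin with a bound that holds for every clustering algorithm.

**Theorem 4.1 (Arbitrary partitions, lower bound).** *Under (i)–(iii), there is $c>0$ such that w.o.p., simultaneously for all partitions with $KH\le m\log m$ and $\min(K,H)\le c\sqrt m$,*
$$T\ge \frac{c\,m^{5/3}}{\min(K,H)^2}.$$

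*Proof.* By symmetry, let $K\le H$. Put $D^0=F-PFQ$ and $\bar f(x)=p^{-1}\sum_jf(x,y_j)$, and let $\mathbf f=(\bar f(x_i))_i$. W.o.p., $\bar f'\ge c$, and every interval of length $\ell\ge m^{-2/3}$ contains at most $2n\ell$ of the $x_i$. Given any $K$ numbers, at least half of the entries of $\mathbf f$ are therefore at distance at least $c/K$ from all of them. Let $Y_{ij}=\operatorname{sign}((I-P)\mathbf f)_i$. Since $D^0e=\sqrt p\,(I-P)\mathbf f$,
$$\langle D^0,Y\rangle\ge cm^2/K,\qquad \|Y\|_*=\|Y\|_F\le\sqrt{np},\qquad \|D^0\|_F\ge cm/K.\tag{1}$$

The Fourier series of a smooth periodic extension of $f$ gives $f=\sum_l a_l(x)b_l(y)$ with $\sum_l\|a_l\|_{C^1}\|b_l\|_{C^1}<\infty$. Each $a_l$ is a Lipschitz function of $\bar f$. Comparing within-cluster variances gives
$$\|(I-P)F\|_*\le C\sqrt p\,\|(I-P)\mathbf f\|\le C\|D^0\|_F.$$
The same bound holds for $F(I-Q)$, so $\|D^0\|_*\le C\|D^0\|_F$.

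Let $Z^0=Z-PZQ$. Define $\zeta_{kh}\ge0$ as the Euclidean norm of three numbers: $\|Z^0_{kh}\|_F-\sqrt{N_{kh}}$, and the components of $Z^0_{kh}$ along the unit directions of $D^0_{kh}$ and $Y_{kh}$. For fixed partitions and latent positions, the $\zeta_{kh}$ are independent and $\mathbb E\exp(c\zeta_{kh}^2)\le2$. A union bound over at most $n^np^p$ pairs of partitions gives $\sum\zeta_{kh}^2\le Cm\log m$ for all the partitions in the statement.

Fix a block, drop its indices, and write $u=\|D^0\|_F\le C\sqrt N$. We claim that on this block
$$\langle\hat Z,D^0\rangle\ge cu^2-C\zeta^2,\qquad |\langle\hat Z-R,Y\rangle|\le4(u+\zeta)^2.\tag{2}$$
If $\zeta\le\sqrt N/4$, the part of $R$ orthogonal to $D^0$ has norm at least $\sqrt N/2$. Hence $1/2\le\hat S\le C$ and $\langle\hat Z,D^0\rangle\ge u^2/C-2u\zeta$. Otherwise $|\langle\hat Z,D^0\rangle|+u^2\le CN\le16C\zeta^2$. This proves the first bound.

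For the second, note that $\sqrt N|\hat S-1|\le u+\zeta$ and $|\langle R,Y\rangle|\le\sqrt N(u+\zeta)$. These suffice if $\hat S\ge1/2$. If $\hat S<1/2$, the left side is at most $N\le4(u+\zeta)^2$.

Now sum (2) over the blocks. If $\|D^0\|_F^2\ge C'm\log m$ for a large constant $C'$, then
$$\|\hat Z\|\ge\langle\hat Z,D^0\rangle/\|D^0\|_*\ge c\|D^0\|_F\ge cm/K.$$
Otherwise,
$$\|\hat Z\|\ge\langle\hat Z,Y\rangle/\sqrt{np}\ge cm/K-2\|Z\|-C\log m.$$
Since $\|Z\|\le C\sqrt m$ w.o.p., $a\asymp m$ and $b\asymp m^{1/3}$, the theorem follows. ∎

From now on we use a sorting algorithm. We may assume that $F$ has rank $m^{o(1)}$. Indeed, a truncation of the Fourier series with this rank lies within $m^{-5}$ of $f$ in $C^3$, and it changes the law of the data by $O(m^{-4})$ in total variation.

Write
$$A=M+W,\qquad M=F+L(Z),\qquad W=JZJ,\qquad D=M-PMQ.$$
Let $\mathcal M$ be the $\sigma$-field generated by the latent positions and $L(Z)$. The partitions and $D$ are $\mathcal M$-measurable. The matrix $W$ is independent of $\mathcal M$, and on $e^\perp\times e^\perp$ it is a standard $(n-1)\times(p-1)$ Gaussian matrix.

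Define
$$\Omega_1=\sqrt n\,I_n+\sqrt p\,ee^\top,\qquad \Omega_2=\sqrt p\,I_p+\sqrt n\,ee^\top,\qquad \tilde X=\Omega_1^{-1/2}X\Omega_2^{-1/2}.$$
The two spike strengths are
$$\theta_1(K)=\|(I-P)\tilde M\|,\qquad\theta_2(H)=\|\tilde M(I-Q)\|.$$
Fix $\epsilon\in(0,1/100)$ and put
$$\tau=m^{-1/3+\epsilon},\qquad\delta=m^{-1/6-3\epsilon/4},\qquad\mathcal E_\pm=\{\pm(s-\|W\|)\ge2m^{-1/6-\epsilon/4}\}.$$
Since $(\|W\|^2-a)/b$ converges in law to $TW_1$ [12], we have $\Pr(\mathcal E_+)\to1-\alpha$ and $\Pr(\mathcal E_-)\to\alpha$.

**Theorem 4.2 (Acceptance rule).** *Fix $0<c<C$. W.o.p., the following hold for all $K,H\in[c\sqrt m,C\sqrt m]$.*

*(a) If $\max(\theta_1,\theta_2)\ge1+2\tau$, then $(K,H)$ is rejected.*

*(b) On $\mathcal E_+$, if $\max(\theta_1,\theta_2)\le1-2\tau$, then $(K,H)$ is accepted.*

*(c) On $\mathcal E_-$, $(K,H)$ is rejected.*

*Proof.* The matrices $\Omega_1,\Omega_2$ commute with $P,Q$, respectively. By Lemma A1(a), in operator norm,
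$$\tilde D=(I-P)\tilde MQ+P\tilde M(I-Q)+O_\prec(m^{-1/2}).\tag{3}$$
The two summands have orthogonal ranges and orthogonal row spaces. They are within $O_\prec(m^{-1/2})$ of $(I-P)\tilde M$ and $\tilde M(I-Q)$. Hence $\|\tilde D\|=\max(\theta_1,\theta_2)+O_\prec(m^{-1/2})$.

Lemma C1 shows that the pair is rejected if $\|\tilde D\|\ge1+\tau$, which proves (a). It also shows that otherwise
$$\bigl|\|\hat Z\|-\|D+W\|\bigr|\le\delta.\tag{4}$$
Under the conditions of (b), Lemma B2(a) and criterion (10) give $\|D+W\|<s-\delta$, so the pair is accepted.

For (c), the leading singular vectors $u,v$ of $W$ are independent uniform unit vectors in $e^\perp$, independent of $D$. Thus $u^\top Dv\prec\|D\|_F/m\prec m^{-1/2}$ and $\|D+W\|\ge\|W\|-O_\prec(m^{-1/2})$. Now apply (4). ∎

We next express the spike strengths through $f$. Let $\mathcal A_1$ and $\mathcal C_1$ be the integral operators on $L^2[0,1]$, acting on functions of $y$, with kernels
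$$\partial_xf(x,y)\qquad\text{and}\qquad\frac{\partial_xf(x,y)}{g_1'(x)}-1.$$
They represent the discretization error and the sorting error. Define $\mathcal A_2,\mathcal C_2$ by exchanging the roles of $x$ and $y$. Let $E$ be the projection onto constants, $\gamma_1=\gamma^{1/2}$ and $\gamma_2=\gamma^{-1/2}$. For $\omega\ge0$, put
$$\mathcal K_i(\omega)=(\gamma_i+E)^{-1/2}(\omega\mathcal A_i^*\mathcal A_i+\mathcal C_i^*\mathcal C_i)(\gamma_i+E)^{-1/2},\qquad\Lambda_i(\omega)=\|\mathcal K_i(\omega)\|.$$
Each $\Lambda_i$ is convex, nondecreasing and unbounded. Since $\mathcal C_iE=0$, we have $\Lambda_i(0)=\|\mathcal C_i\|^2/\gamma_i$. If this is less than one, the unique solution of $\Lambda_i(\omega_i)=1$ is
$$\omega_i=\bigl\|\mathcal A_i(\gamma_i+E-\mathcal C_i^*\mathcal C_i)^{-1/2}\bigr\|^{-2}.$$
We then define $K^*$ and $H^*$ by $p\,d(K^*)=12\omega_1$ and $n\,d(H^*)=12\omega_2$. For the equal-size algorithm, for instance,
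$$K^*=\sqrt{\frac p{12}}\;\bigl\|\mathcal A_1(\sqrt\gamma+E-\mathcal C_1^*\mathcal C_1)^{-1/2}\bigr\|.$$

**Theorem 4.3 (Selected cluster numbers).**

*(a) If $\|\mathcal C_i\|^2>\gamma_i$ for some $i$, then $\Pr(\hat K+\hat H\le C\sqrt m)\to0$ for every $C$.*

*(b) If $\|\mathcal C_i\|^2<\gamma_i$ for both $i$, then $\Pr(c\sqrt m\le\hat K,\hat H\le C\sqrt m)\to1-\alpha$ for all sufficiently small $c$ and large $C$.*

*(c) In case (b), for the equal-size and bisection algorithms and every $\epsilon'>0$,*
$$\Pr\bigl(|\hat K-K^*|+|\hat H-H^*|\le m^{1/6+\epsilon'}\bigr)\to1-\alpha.$$

*Proof.* Among the pairs with $K,H\le C\sqrt m$, Theorem 4.1 rejects those with $\min(K,H)\le c\sqrt m$. For the others, Lemma A1(b) gives
$$\Lambda_1(c_1m/K^2)-o(1)\le\theta_1(K)^2\le\Lambda_1(C_1m/K^2)+o(1),$$
and likewise for $\theta_2$. If some $\Lambda_i(0)>1$, all these pairs are rejected by Theorem 4.2(a). If both $\Lambda_i(0)<1$, then on $\mathcal E_+$ the pair $K=H=\lceil C'\sqrt m\rceil$ is accepted for large $C'$. On $\mathcal E_-$ no pair in the range is accepted. This proves (a) and (b).

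For (c), Lemma A1(c) gives
$$\theta_1(K)^2=\Lambda_1(p\,d(K)/12)+O_\prec(m^{-1/2}).\tag{5}$$
By convexity, $|\Lambda_1(\omega)-1|\ge(1-\Lambda_1(0))|\omega-\omega_1|/\omega_1$. In the range considered, $d$ decreases with slope of order $m^{-3/2}$. Let $\ell=C''m^{1/6+\epsilon}$ with $C''$ large. By Theorem 4.2, every accepted pair in the range has $K\ge K^*-\ell$ and $H\ge H^*-\ell$. On $\mathcal E_+$, the pair $(\lceil K^*+\ell\rceil,\lceil H^*+\ell\rceil)$ is accepted. Minimality of the sum now gives
$$|\hat K-K^*|+|\hat H-H^*|\le Cm^{1/6+\epsilon}.\tag{6}$$
Since $\epsilon$ can be arbitrarily small, (c) follows. ∎

To describe the fluctuations, let $\mathcal F(t;\Theta)$ be the real rank-two deformed Tracy–Widom distribution function of [6]. Its parameter $\Theta$ is a symmetric $2\times2$ matrix, and its definition is recalled in Appendix D. By Lemma D1, there is a unique law of a random symmetric matrix $\Xi$ such that
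$$\Pr(\Xi<\Theta)=\frac{\mathcal F(t;\Theta)}{1-\alpha}\qquad\text{for all }\Theta.$$
This law depends only on $\alpha$.

Suppose that the eigenvalue $1$ of $\mathcal K_i(\omega_i)$ is simple, with unit eigenfunction $\varphi_i$. Put $m_*=(n^{-1/2}+p^{-1/2})^{-2/3}$ and
$$\mathsf v_1=\frac1{2\sqrt n}+\frac{1-(\int\varphi_1)^2}{2\sqrt p},\qquad \mathsf v_2=\frac1{2\sqrt p}+\frac{1-(\int\varphi_2)^2}{2\sqrt n},$$
$$\kappa_1=\frac{24\,\mathsf v_1\sqrt{m_*}}{p\,\Lambda_1'(\omega_1)|d'(K^*)|},\qquad\kappa_2=\frac{24\,\mathsf v_2\sqrt{m_*}}{n\,\Lambda_2'(\omega_2)|d'(H^*)|}.$$
Both $\kappa_i$ have order $m^{1/6}$.

**Theorem 4.4 (Limit law).** *Use the bisection algorithm. Assume that $\|\mathcal C_i\|^2<\gamma_i$ and that the eigenvalue $1$ of $\mathcal K_i(\omega_i)$ is simple, for $i=1,2$. Let $m\to\infty$ along a sequence for which $K^*,H^*$ stay at distance at least $m^{1/5}$ from the powers of two and $\sqrt{\kappa_2/\kappa_1}\to\rho$. For large $C$, conditionally on $\hat K+\hat H\le C\sqrt m$,*
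$$\left(\frac{\hat K-K^*}{\kappa_1},\frac{\hat H-H^*}{\kappa_2}\right)\rightsquigarrow\bigl(\Xi_{11}+\rho|\Xi_{12}|,\ \Xi_{22}+\rho^{-1}|\Xi_{12}|\bigr).$$

The conditions on the sequence are needed because the slope of $d$ jumps at powers of two.

*Proof.* The conditioning event differs from $\mathcal E_+$ by an event of vanishing probability. We work on $\mathcal E_+$ and consider the pairs in the window (6). Put $X_1=(K-K^*)/\kappa_1$ and $X_2=(H-H^*)/\kappa_2$. The function $\Lambda_i$ is analytic near $\omega_i$, and $d$ is affine on each window. Hence (5) gives
$$1-\theta_i=\mathsf v_i\sqrt{m_*}\,X_i+O_\prec(m^{-1/2}).\tag{7}$$

Let $(u_i,v_i)$ be the leading singular pair of the $i$th summand in (3), and let $w_i=(u_i,v_i)/\sqrt2$. Up to an error $O_\prec(m^{-1/2})$ in operator norm, $\tilde D^\sharp$ has the eigenpairs $(\theta_i,w_i)$, and its other eigenvalues are at most $1-c$.

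Let $\Gamma(z)$ be the normalized resolvent of Appendix B, with $z=s\pm\delta$. By (10), $\|D+W\|<z$ is equivalent to $\Gamma_V(z)^{-1}>\tilde D^\sharp$ on a subspace $V$ of dimension $m^{o(1)}$. We choose $V$ to contain all the vectors used for the given pair. By Lemma B2(a),
$$\Gamma_V(z)^{-1}=I-(\Gamma_V(s)-I)+O_\prec(m^{-1/3-\epsilon/4}).$$
Take the Schur complement onto the span of $w_1,w_2$. The second-order term is $O_\prec(m^{-2/3+\epsilon})$, so the condition becomes
$$\operatorname{diag}(1-\theta_1,1-\theta_2)>\bigl[w_i^\top(\Gamma(s)-I)w_j\bigr]_{i,j}+O_\prec(m^{-1/3-\epsilon/4}).\tag{8}$$

Nestedness makes the right side essentially constant over the window. Two row partitions in the window, with projections $P,P'$, differ on $O(m^{2/3+\epsilon})$ rows. Lemma A1(a) therefore gives $\|(P-P')\tilde M\|_F\prec m^{-1/6+\epsilon/2}$, and similarly for columns. By the spectral gap, the $w_i$ vary by $O_\prec(m^{-1/6+\epsilon/2})$, for a suitable choice of signs. Replacing them in (8) by their values at $(\lfloor K^*\rfloor,\lfloor H^*\rfloor)$ costs $O_\prec(m^{-1/2+\epsilon})$.

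These fixed vectors satisfy the orthogonality conditions of Lemma B1. By Lemma A1(c), their weights $w_i^\top\mathcal Vw_i$ equal $\mathsf v_i(1+O_\prec(m^{-1/2}))$. Lemmas B1 and D1 thus express the matrix on the right of (8) as
$$\bigl[\sqrt{\mathsf v_i\mathsf v_jm_*}\,(\Xi_m)_{ij}\bigr]_{i,j}+o(m^{-1/3}),$$
where $\Xi_m\rightsquigarrow\Xi$ conditionally on $\mathcal E_+$. Combining this with (4) and (7), we obtain, uniformly in the window and with probability tending to one,
$$\operatorname{diag}(X_1,X_2)>\Xi_m+o(1)I\ \Longrightarrow\ \text{acceptance}\ \Longrightarrow\ \operatorname{diag}(X_1,X_2)>\Xi_m-o(1)I.$$
Pairs with $\|\tilde D\|\ge1+\tau$ cause no exception: they are rejected, and they have $\min_iX_i\le-cm^\epsilon$.

The procedure therefore minimizes $\kappa_1X_1+\kappa_2X_2$ on a lattice of vanishing mesh, over a set enclosed between two $o(1)$ translates of
$$\{X_1\ge(\Xi_m)_{11},\ X_2\ge(\Xi_m)_{22},\ (X_1-(\Xi_m)_{11})(X_2-(\Xi_m)_{22})\ge(\Xi_m)_{12}^2\}.$$
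By the arithmetic–geometric mean inequality, the unique minimizer over this region is
$$X_1=(\Xi_m)_{11}+\sqrt{\kappa_2/\kappa_1}\,|(\Xi_m)_{12}|,\qquad X_2=(\Xi_m)_{22}+\sqrt{\kappa_1/\kappa_2}\,|(\Xi_m)_{12}|.$$
Approximate minimizers approach it uniformly for bounded $\Xi_m$. The continuous mapping theorem completes the proof. ∎

## 5 Examples

We restore the noise level $\sigma$ and give the constants for the equal-size algorithm. For bisection, $K^*$ and $H^*$ are larger by a factor between $1$ and $1.19$. In both examples $\mathcal A_i$ has rank one, so the simplicity condition of Theorem 4.4 holds.

### 5.1 Additive case: no interaction between rows and columns

Let $f=f_1(x)+f_2(y)$. Then $\mathcal C_1=\mathcal C_2=0$, and
$$K^*=\frac{\|f_1'\|_{L^2}}{\sigma}\sqrt{\frac{p}{12(1+\gamma^{1/2})}},\qquad H^*=\frac{\|f_2'\|_{L^2}}{\sigma}\sqrt{\frac{n}{12(1+\gamma^{-1/2})}}.$$
For $f=x+y$, $\sigma=0.1$ and $n=p=2400$, these asymptotic formulas give $100\times100$ blocks for a matrix with no interaction at all.

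### 5.2 Multiplicative case: threshold for stopping

Let $f=f_1(x)f_2(y)$ with positive factors, and let $c_i=\int f_i^2/(\int f_i)^2-1$ be the squared coefficient of variation of $f_i$. Then $\|\mathcal C_1\|^2=c_2$ and $\|\mathcal C_2\|^2=c_1$. If $c_2<\gamma^{1/2}$ and $c_1<\gamma^{-1/2}$, we obtain
$$(K^*)^2=\frac{p\,\|f_1'\|_{L^2}^2(\int f_2)^2}{12\sigma^2}\left(\frac1{1+\sqrt\gamma}+\frac{c_2}{\sqrt\gamma-c_2}\right).$$
The constant diverges at the threshold. If $c_1c_2>1$, no sorting algorithm stops at order $\sqrt m$, whatever the aspect ratio and the noise level.

## 6 Discussion

For smooth data, the selected pair measures the size of the derivatives of the mean relative to the noise. Acceptance is therefore not evidence that clusters exist. The level $\alpha$ does not enter $K^*$ or $H^*$. It determines the fluctuation law and the probability of stopping at order $\sqrt m$. On an event of limiting probability $\alpha$, all the tests at this order reject together, because they share the same leading noise singular value.

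The results have several limitations. They are asymptotic, and we have not examined their finite-sample accuracy. The proofs use Gaussian noise and one-dimensional latent positions. Algorithms that use entire rows, such as Ward's method in the experiments of [19], are covered by Theorem 4.1 only. We do not treat the boundary case $\|\mathcal C_i\|^2=\gamma_i$, or the course of the procedure beyond order $\sqrt m$. Finally, the proof of Theorem 4.4 needs nested partitions to keep the spike directions stable, and we do not claim the same law for the equal-size algorithm.

## 7 Conclusion

We have studied the sequential goodness-of-fit test for LBMs on smooth data without clusters. No clustering algorithm lets it stop before order $\sqrt m$. For sorting algorithms, an explicit spectral condition decides whether it stops at that order. Below this threshold, we computed the selected numbers for two algorithms, and for bisection we derived their joint fluctuations on the scale $m^{1/6}$.

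Throughout the appendices, $K,H\in[c\sqrt m,C\sqrt m]$, and all bounds are uniform in this range.

## Appendix A: Proof of the formula for the spike strengths

**Lemma A1.** *The following statements and their column analogues hold.*

*(a) The entries of $D$ and $(I-P)M$ are $O_\prec(m^{-1/2})$, and $\|(I-P)\tilde M(I-Q)\|\prec m^{-1/2}$.*

*(b) Up to errors $O_\prec(m^{-1/2})$, $\theta_1^2$ lies between $\Lambda_1(c_1m/K^2)$ and $\Lambda_1(C_1m/K^2)$, where $c_1,C_1$ depend only on $C_0$ and $\gamma$.*

*(c) For the equal-size and bisection algorithms, the ordered eigenvalues of $\tilde M^\top(I-P)\tilde M$ are within $O_\prec(m^{-1/2})$ of those of $\mathcal K_1(p\,d(K)/12)$. If the top eigenvalue has a gap bounded below, the corresponding unit eigenvector $v$ and eigenfunction $\varphi$ satisfy $\langle e,v\rangle^2=(\int\varphi)^2+O_\prec(m^{-1/2})$.*

*Proof.* Condition on the $y_j$. We have $\|\bar f-g_1\|_{C^2}\prec m^{-1/2}$. The row means are $r_i=\bar f(x_i)+\zeta_i/\sqrt p$, where now $\zeta=Ze$. Let $\Psi$ be their common distribution function. The variables $\hat x_i=\Psi(r_i)$ are independent and uniform, and $\hat x_i-x_i\prec m^{-1/2}$. For a row in cluster $k$, both $\hat x_i$ and $x_i$ are therefore within $O_\prec(m^{-1/2})$ of $q_k=(n_1+\dots+n_k)/n$.

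The entries of $L(Z)$ are $O_\prec(m^{-1/2})$, so the entry bounds in (a) follow. The entries of $(I-P)M(I-Q)=(I-P)F(I-Q)$ are averages of mixed second differences, hence $O_\prec(m^{-1})$. This proves (a).

Call a row interior if $\hat x_i$ is at distance at least $m^{-1/2}\log^2m$ from $\{0,1\}$. Clusters containing other rows comprise $O_\prec(\sqrt m)$ rows. They contribute $O_\prec(\sqrt m)$ to $M^\top(I-P)M$ and to each sum below.

For an interior row, Taylor expansion gives $\Psi(r_i)=\bar f^{-1}(r_i)+O(m^{-1})$, and thus
$$x_i=\hat x_i-\frac{\zeta_i}{\sqrt p\,g_1'(\hat x_i)}+O_\prec(m^{-1}).$$
The density of $\bar f(x_i)$ is Lipschitz and bounded below on its support. By Bayes' formula, given the row means, the interior $\zeta_i$ are independent and uniformly sub-Gaussian, with mean $O(m^{-1/2})$ and variance $1+O(m^{-1/2})$.

Let $\mathbf a(x),\mathbf c(x)\in\mathbb R^p$ list the kernels of $\mathcal A_1,\mathcal C_1$ at the points $(x,y_j)$, divided by $\sqrt p$. Since $(I-P)M=(I-P)(F+\zeta e^\top)$, its $i$th row in an interior cluster $k$ is
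$$\sqrt p\,(\hat x_i-\bar x_k)\mathbf a(q_k)-(\zeta_i-\bar\zeta_k)\mathbf c(q_k),$$
with an error of norm $O_\prec(m^{-1/2})$. Here $\bar x_k,\bar\zeta_k$ are the cluster averages of $\hat x_i,\zeta_i$.

Form the Gram matrix of these rows. Given the row means, the coefficients $\sqrt p\sum_i(\hat x_i-\bar x_k)\zeta_i$ and $\sum_i(\zeta_i-\bar\zeta_k)^2-n_k$ are independent across clusters. They have means $O_\prec(1)$ and fluctuations $O_\prec(m^{1/4})$. Their total contribution has Frobenius norm $O_\prec(K+\sqrt K\,m^{1/4})$, by the moment inequality for sums of independent vectors in a Hilbert space. With $\sigma_k=p\sum_i(\hat x_i-\bar x_k)^2$, we obtain
$$M^\top(I-P)M=\sum_k\sigma_k\,\mathbf a(q_k)\mathbf a(q_k)^\top+n\int\mathbf c\mathbf c^\top dx+O_\prec(\sqrt m).\tag{9}$$

Concentration of uniform spacings gives $\sigma_k\asymp pn_k^3/n^2\asymp n_km/K^2$ for all admissible cuts. Up to $O_\prec(\sqrt m)$, the first sum in (9) thus lies between two constant multiples of $n(m/K^2)\int\mathbf a\mathbf a^\top$.

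For deterministic cuts, represent the order statistics as partial sums of independent exponentials divided by their total, which is $n(1+O_\prec(m^{-1/2}))$. Different clusters involve disjoint exponentials. After the total is replaced by $n$, the $\sigma_k$ are independent, with means $pn_k^3/(12n^2)+O(1)$ and fluctuations $O_\prec(m^{1/4})$. As before, replacing them by $pn_k^3/(12n^2)$ costs $O_\prec(\sqrt m)$. Moreover, for Lipschitz $\phi$,
$$\sum_k(n_k/n)^3\phi(q_k)=d(K)\Bigl(\int\phi+O(m^{-1/2}\log m)\Bigr).$$
For equal sizes this is a Riemann sum. For bisection with $K=2^l+j$, $0\le j<2^l$, the left endpoints of the $j$ halved dyadic intervals form an initial segment of the van der Corput sequence, started at $0$. The sum of $\phi$ over them is $j\int\phi+O(\log K)$ [13], which gives the formula. In both cases the first sum in (9) is $n\omega\int\mathbf a\mathbf a^\top+O_\prec(\sqrt m)$, with $\omega=p\,d(K)/12$.

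Finally, let $B=(\gamma_1+ee^\top)^{-1/2}$. The normalization by $\Omega_1,\Omega_2$ turns $n\int(\omega\mathbf a\mathbf a^\top+\mathbf c\mathbf c^\top)$ into $\mathcal T^*\mathcal T+O(m^{-1})$, where
$$\mathcal Tv=\bigl(\sqrt\omega\langle\mathbf a(\cdot),Bv\rangle,\langle\mathbf c(\cdot),Bv\rangle\bigr)\in L^2\oplus L^2.$$
The kernel of $\mathcal T\mathcal T^*$ and the function $\mathcal Te$ are built from averages of smooth functions of the $y_j$. They are uniformly within $O_\prec(m^{-1/2})$ of their population versions, for which $\mathcal T^*\mathcal T=\mathcal K_1(\omega)$. Weyl's inequality gives (b) and the eigenvalue statement in (c). The last statement follows from eigenvector perturbation and $\langle e,v\rangle=\langle\mathcal Te,u\rangle/\|\mathcal T\|$, where $(u,v)$ is the leading singular pair of $\mathcal T$. ∎

## Appendix B: Proof of the resolvent estimates

Let $s_1\ge s_2\ge\cdots$ be the nonzero singular values of $W$. For $z>s_1$, put
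$$G(z)=(z-W^\sharp)^{-1},\qquad\Omega=\Omega_1\oplus\Omega_2,\qquad\Gamma(z)=\Omega^{1/2}G(z)\Omega^{1/2},$$
$$\mathcal V=n^{-1/2}J\oplus p^{-1/2}J,\qquad\varsigma(z)=\operatorname{tr}G_{22}(z)-\sqrt p.$$
Write $\Gamma_V$ for the compression of $\Gamma$ to a subspace $V$. If $V$ contains the range of $\tilde D^\sharp$, then
$$\|D+W\|<z\iff\Gamma_V(z)^{-1}>\tilde D^\sharp\ \text{ on }V.\tag{10}$$
Indeed, both conditions say that all eigenvalues of $\Gamma_V\tilde D^\sharp$ are less than one.

We use two consequences of the local Marchenko–Pastur law [5, Theorems 2.5 and 2.10].

- For $j\le\min(n,p)/2$, $s_j$ is within $O_\prec(m^{-1/6}j^{-1/3})$ of a deterministic point lying below $s_+$ by an amount of order $j^{2/3}m^{-1/6}$.
- For fixed $q\in(0,1/10)$, w.o.p. $-\varsigma(s_++m^{-1/6+q})\asymp m^{1/6+q/2}$.

The second fact combines the square-root behavior of the Marchenko–Pastur Stieltjes transform with an error $O_\prec(m^{1/6})$ in $\varsigma$.

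Below, $z$ is deterministic with $|z-s_+|\le m^{-1/6+3\epsilon}$, and we work on the event $z-s_1\ge m^{-1/6-\epsilon/4}$. The first fact gives $\operatorname{tr}G\prec\sqrt m$ and $\|G\|_F\prec m^{1/6+\epsilon/4}$. The latter improves to $m^{1/6}$ if $z\ge s_++m^{-1/6+\epsilon/4}$. Since the singular vectors are Haar distributed in $e^\perp$, every deterministic unit vector $w$ satisfies
$$\|Gw\|\prec m^{-1/2}\|G\|_F.\tag{11}$$

**Lemma B1.** *Let $w_i=(u_i,v_i)$, $i=1,2$, be deterministic orthonormal vectors with $Ju_1\perp Ju_2$ and $Jv_1\perp Jv_2$. Put $\mathsf w_i=w_i^\top\mathcal Vw_i$. On an enlarged probability space there are independent $\eta_l\sim N(0,I_2)$, independent of the singular values, such that*
$$w_i^\top(\Gamma(z)-I)w_j=\sqrt{\mathsf w_i\mathsf w_j}\left[\varsigma(z)I+\frac12\sum_l\frac{\eta_l\eta_l^\top-I}{z-s_l}\right]_{ij}+O_\prec(m^{-1/2}).$$
*The diagonal formula holds for any single deterministic unit vector.*

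*Proof.* On the vectors $(e,0)$ and $(0,e)$, $\Gamma-I$ acts as $s_+/z-1=O(m^{-2/3+3\epsilon})$.

In the singular bases of $W$, the directions of $Ju_1,Ju_2$ form a Haar frame. Such a frame can be written as $\mathbf g(\mathbf g^\top\mathbf g)^{-1/2}=n^{-1/2}\mathbf g(I+O_\prec(m^{-1/2}))$, with $\mathbf g$ a standard Gaussian matrix with two columns. The same holds independently for the $Jv_i$, with a matrix $\mathbf g'$. Since $G>0$ and $\operatorname{tr}G\prec\sqrt m$, dropping the $2\times2$ correction factors costs $O_\prec(m^{-1/2})$.

We are left with the bilinear forms of $G$ in the Gaussian vectors
$$\bigl(n^{-1/4}\|Ju_i\|\mathbf g_i,\ p^{-1/4}\|Jv_i\|\mathbf g_i'\bigr).$$
Since $\operatorname{tr}G_{11}-\operatorname{tr}G_{22}=(n-p)/z$, their conditional means are zero for $i\ne j$, and equal
$$\|Ju_i\|^2+\|Jv_i\|^2+\mathsf w_i\varsigma+O(m^{-2/3+3\epsilon})$$
for $i=j$. The coordinate of the $i$th vector along the eigenvector of $W^\sharp$ for $s_l$ is $\sqrt{\mathsf w_i/2}\,\eta_{li}$. These coordinates give the displayed sum. The remaining eigenvalues of $G$ lie in $(0,1/z]$, so their centered contribution is $O_\prec(m^{-1/2})$. ∎

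By polarization, any deterministic unit vectors $w,w'$ satisfy
$$w^\top(\Gamma-I-\varsigma\mathcal V)w'\prec m^{-1/2}\|G\|_F.\tag{12}$$
The same bound holds in operator norm on a deterministic subspace of dimension $m^{o(1)}$. Set $z_0=s_++m^{-1/6+3\epsilon}$ and $z_1=s_++m^{-1/6+\epsilon}$.

**Lemma B2.** *(a) Let $V$ be deterministic of dimension $m^{o(1)}$. On $\mathcal E_+$, for $z\in\{s,s\pm\delta\}$,*
$$\|\Gamma_V(z)-I\|\prec m^{-1/3+\epsilon/2},\qquad\|\Gamma_V(z)-\Gamma_V(s)\|\prec m^{-1/3-\epsilon/4}.$$

*(b) Let $D'$ be deterministic of rank $m^{o(1)}$. If $\|\tilde D'\|=1+\tau$, then $\|D'+W\|\ge z_1$ w.o.p.*

*(c) Suppose instead that $\|\tilde D'\|\le1+2\tau$ and $|e^\top\tilde D'e|\le1/2$. Then $G_0=(z_0-(D'+W)^\sharp)^{-1}$ is positive definite w.o.p. For every deterministic projection $\Pi$ of rank $O(\sqrt m)$,*
$$\|G_0\|_F\prec m^{1/6},\qquad\|\Pi G_0\|\prec1,\qquad\operatorname{tr}\Pi G_0\prec1.$$

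*Proof.* (a) Let $z_2=s_++m^{-1/6+\epsilon/4}$. The resolvent identity gives
$$|\varsigma(z)|\le|\varsigma(z_2)|+|z-z_2|\,\|G(z)\|_F\|G(z_2)\|_F\prec m^{1/6+\epsilon/2}.$$
The first bound follows from (12). The second follows from the resolvent identity and (11).

(b) By (12), $\Gamma_V(z_1)\ge1-Cm^{-1/3+\epsilon/2}$. Hence the right side of (10) fails.

(c) Put $\mathcal B=(\tilde D')^\sharp$, and let $V$ be its range. By (12), a unit vector $w\in V$ satisfies
$$w^\top\Gamma_V(z_0)^{-1}w\ge1+c\,m^{-1/3+3\epsilon/2}\|(J\oplus J)w\|^2-O_\prec(m^{-1/3}).$$
If $\|(J\oplus J)w\|\ge1/10$, this exceeds $1+3\tau$. Otherwise $w^\top\mathcal Bw\le0.8$, by the bound on $e^\top\tilde D'e$. Thus $\Gamma_V(z_0)^{-1}-\mathcal B\ge\tau$, and $G_0>0$.

With $G=G(z_0)$ and $\Pi_V$ the projection onto $V$, the Woodbury identity reads
$$G_0=G+\mathcal U\Upsilon\mathcal U^\top,\qquad\mathcal U=G\Omega^{1/2}\Pi_V,\qquad\Upsilon=\mathcal B+\mathcal B(\Gamma_V^{-1}-\mathcal B)^{-1}\mathcal B.$$
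Here $\|\Upsilon\|\le Cm^{1/3}$. By (11), $\|\mathcal U\|_F$ and $\|\Pi G\|_F$ are $O_\prec(m^{-1/12})$. Applying (12) to bases of $V$ and of the range of $\Pi$ gives $\operatorname{tr}\Pi G\prec1$ and
$$\|\Pi\mathcal U\|_F\prec m^{-1/4}\bigl(1+m^{1/4}m^{-1/3+3\epsilon/2}\bigr)\prec m^{-1/4}.$$
Substitution proves the three bounds. ∎

## Appendix C: Proof of the comparison between $\|\hat Z\|$ and $\|D+W\|$

**Lemma C1.** *W.o.p., if $\|\tilde D\|\le1+\tau$, then $\bigl|\|\hat Z\|-\|D+W\|\bigr|\le\delta$. If $\|\tilde D\|\ge1+\tau$, then $\|\hat Z\|\ge z_1-\delta>s$.*

*Proof.* Condition on $\mathcal M$, on the event of Lemma A1(a). Add to $W$ an independent copy of $L(Z)$. This gives a standard Gaussian matrix $Z'$, independent of $\mathcal M$, with $W=JZ'J$. Write
$$Z^0=Z'-PZ'Q=S\circ U,\qquad S_{kh}=\|Z^0_{kh}\|_F/\sqrt{N_{kh}},$$
where $\circ$ multiplies each block by its scalar. The block means $PZ'Q$, the radii $S$ and the directions $U$ are independent. The quantile coupling of a chi variable with a normal variable gives
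$$S=1+\xi+O_\prec(m^{-1}),\qquad\xi_{kh}=\eta_{kh}/\sqrt{2N_{kh}},$$
where the $\eta_{kh}$ are independent standard normal functions of the $S_{kh}$.

We need three bounds on $U$:
$$\|U_{kh}\|^2\prec\sqrt m,\qquad\Bigl\|\sum_h(U_{kh}e)(U_{kh}e)^\top\Bigr\|\prec\sqrt m,\qquad\sup\sum_{k,h}(u_k^\top U_{kh}v_h)^2\prec m.\tag{13}$$
The supremum is over families of unit vectors $u_k,v_h$, and the transposed bounds also hold. Since $S\ge1/2$ w.o.p., it suffices to verify (13) for $Z^0$. The first two are norm bounds for Gaussian matrices with $O(\sqrt m)$ rows and columns. For fixed vectors, the third sum is dominated by a $\chi^2_{KH}$ variable. A net of cardinality $\exp(Cm\log m)$ then handles the supremum.

**Step 1: linearizing the standardization.** Write $\approx$ for equality up to $O_\prec(m^{-1/4})$ in operator norm. Splitting a matrix into its $K$ row strips shows that every block multiplier $\lambda$ satisfies
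$$\|\lambda\circ X\|\le\sqrt K\max|\lambda_{kh}|\,\|X\|.\tag{14}$$

We have $R=Z^0+D-L(Z^0)$. The entries of $D$, $L(Z^0)$ and $L(U)$ are $O_\prec(m^{-1/2})$, so their blocks have Frobenius norm $O_\prec(1)$. In particular $\langle Z^0_{kh},D_{kh}\rangle\prec1$. The quantity $\langle Z^0_{kh},L(Z^0)_{kh}\rangle$ is a Gaussian quadratic form whose trace and squared Hilbert–Schmidt norm are at most $N_{kh}(1/n+1/p)$. It is therefore also $O_\prec(1)$. Consequently $\hat S=S+O_\prec(m^{-1})$, and (14) gives
$$\hat Z\approx(1-\xi)\circ R\approx D+JUJ-L(\xi\circ U)-\xi\circ(D-L(U))+\xi\circ L(\xi\circ U).$$

The last term has Frobenius norm $O_\prec(m^{-1/2}\|\xi\circ U\|)=O_\prec(m^{-1/4})$. Given $U$, the preceding term is a matrix Gaussian series. Its two variance matrices are block diagonal, with norm $O_\prec((K+H)/m)$. The norm of such a series is at most the square root of its variance, up to logarithmic factors [18], so this term is $O_\prec(m^{-1/4})$ too. Hence
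$$\hat Z\approx D+W_1,\qquad W\approx W_2,\tag{15}$$
where $W_1=JUJ-L(\xi\circ U)$ and $W_2=J(U+\xi\circ U+PZ'Q)J$.

We will prove that every deterministic $D'$ of rank $m^{o(1)}$, with $e^\top D'e=0$ and $\|\tilde D'\|\le1+\tau$, satisfies
$$\|D'+W_1\|-\|D'+W_2\|\prec m^{-1/6-\epsilon}.\tag{16}$$

**Step 2: comparing conditional means.** Let $Z''$ be another independent standard Gaussian matrix, and put
$$Y=D'+JUJ,\qquad D''=D'+m^{-1/2+\epsilon}L(Z''),\qquad X=D''+W_2.$$
Given $U$, each of $D'+W_1$, $D'+W_2$ and $X$ is Gaussian with mean $Y$.

The covariance of $L(\xi\circ U)$ has norm $O_\prec(m^{-1})$. Indeed, by the second bound in (13),
$$\operatorname{Var}\bigl(u^\top(\xi\circ U)e\mid U\bigr)=\sum_{k,h}\frac{p_h}{2pN_{kh}}(u_k^\top U_{kh}e)^2\prec\frac{\|u\|^2}m$$
uniformly in $u$, and likewise for columns. Thus, w.o.p., the covariance of $X$ dominates those of the other two matrices.

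Let $\beta=m^{1/6+\epsilon}$ and $\Phi(X)=\beta^{-1}\log\operatorname{tr}\exp(\beta X^\sharp)$. This function is convex, and $0\le\Phi(X)-\|X\|\le\beta^{-1}\log(n+p)$. Write $X=Y+\sum_l\eta_lB_l$ in independent standard normal coordinates, and let $\Delta$ be the Laplacian in these coordinates. Convexity gives $\Phi(X)-\Phi(Y)\le\eta\cdot\nabla\Phi$. Jensen's inequality and Gaussian integration by parts now yield, for $i=1,2$,
$$\|Y\|\le\mathbb E_U\|D'+W_i\|\le\mathbb E_U\|X\|\le\|Y\|+\beta^{-1}\log(n+p)+\mathbb E_U\Delta\Phi,\tag{17}$$
where $\mathbb E_U$ is the expectation given $U$.

**Step 3: bounding the Laplacian.** Conditionally on $Z''$, Lemma B2(c) applies w.o.p. to $D''$. Let $G_0$ be the resulting resolvent. By (15), $0<(z_0-X^\sharp)^{-1}\le2G_0$.

Let $(\lambda_i,\psi_i)$ be the eigenpairs of $X^\sharp$, and let $\pi_i\propto e^{\beta\lambda_i}$ be probability weights. Call $i$ *leading* if $\lambda_i\ge s_+-m^{-1/6+\epsilon}$. Interlacing gives $\|X\|\ge s_+-O_\prec(m^{-1/6})$, so the other weights are smaller than every power of $m$. For leading $i$ and a deterministic projection $\Pi$ of rank $O(\sqrt m)$,
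$$\|\Pi\psi_i\|\le\|\Pi G_0\|\,\|G_0^{-1}\psi_i\|\prec m^{-1/6+3\epsilon}.\tag{18}$$

The second derivative of $\Phi$ in a direction $B$ is at most
$$\sum_{i,j}\frac{\pi_i-\pi_j}{\lambda_i-\lambda_j}(\psi_i^\top B^\sharp\psi_j)^2\le2\sum_{i,j}\pi_i\min\bigl(\beta,|\lambda_i-\lambda_j|^{-1}\bigr)(\psi_i^\top B^\sharp\psi_j)^2.$$
For leading $i$, the minimum is at most $3m^{4\epsilon}/(z_0-\lambda_j)$. Up to a negligible term, therefore,
$$\Delta\Phi\le Cm^{4\epsilon}\max_{\psi=(u,v)\text{ leading}}\operatorname{tr}(G_0\Sigma),\qquad\Sigma=\sum_lB_lvv^\top B_l^\top\oplus\sum_lB_l^\top uu^\top B_l.$$
We bound the contribution of each of the three groups of coordinates.

*Block means.* With $\Pi=PJ\oplus QJ$, their part of $\Sigma$ is at most $\|\Pi\psi\|^2\Pi$. By (18) and Lemma B2(c), it contributes $O_\prec(m^{-1/3+6\epsilon})$ to the trace.

*Entries of $Z''$.* Their part is at most $m^{-1+2\epsilon}I$. Since $\operatorname{tr}G_0\prec m^{2/3}$, it contributes $O_\prec(m^{-1/3+2\epsilon})$.

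*Radii.* Let $u_k$ be the restriction of $Ju$ to row cluster $k$. By (18), $\|u_k\|^2\prec m^{-1/3+6\epsilon}$. The second block of their part of $\Sigma$ is at most
$$Cm^{-1}J\Bigl(\bigoplus_h\Sigma_h\Bigr)J,\qquad\Sigma_h=\sum_kU_{kh}^\top u_ku_k^\top U_{kh}.$$
The first and third bounds in (13) give $\operatorname{tr}\Sigma_h\prec m^{1/2}$ and $\sum_h\|\Sigma_h\|\prec m^{2/3+6\epsilon}$. Hence $\sum_h\|\Sigma_h\|_F^2\prec m^{7/6+6\epsilon}$. The first block is treated symmetrically. By Cauchy–Schwarz, the contribution is $O_\prec(m^{1/6-1+7/12+3\epsilon})=O_\prec(m^{-1/4+3\epsilon})$.

Altogether, $\Delta\Phi\prec m^{-1/4+7\epsilon}\le m^{-1/6-\epsilon}$. Since $\Delta\Phi$ is bounded by a fixed power of $m$, the same estimate holds for $\mathbb E_U\Delta\Phi$. By (17), both conditional means equal $\|Y\|+O_\prec(m^{-1/6-\epsilon})$.

**Step 4: concentration.** The covariance bound in Step 2 and Gaussian concentration give
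$$\|D'+W_1\|-\mathbb E_U\|D'+W_1\|\prec m^{-1/2}.$$
For $\Phi(D'+W_2)$, the gradient in the radial coordinates has norm at most $Cm^{-1/2}\max\|U_{kh}\|\prec m^{-1/4}$. The gradient in the block means has norm at most $C\sum_i\pi_i\|(PJ\oplus QJ)\psi_i\|^2\prec m^{-1/3+6\epsilon}$, by (18) with $D'$ in place of $D''$.

The Gaussian inequality $\mathbb E|\Phi-\mathbb E\Phi|^q\le C_q\mathbb E\|\nabla\Phi\|^q$ [16], applied given $U$ for every $q\ge1$, shows that the fluctuation of $\Phi(D'+W_2)$ is $O_\prec(m^{-1/4})$. This proves (16).

**Step 5: conclusion.** If $\|\tilde D\|\le1+\tau$, combine (15) with (16) for $D'=D$.

Otherwise choose $r\le1$ with $\|r\tilde D\|=1+\tau$. Apply (16) to $rD$ and to $0$. By Lemma B2(b),
$$\|rD+W_1\|\ge z_1-\delta/2>\|W_1\|.$$
The function $r\mapsto\|rD+W_1\|$ is convex, so $\|D+W_1\|\ge z_1-\delta/2$. Now use (15). ∎

## Appendix D: Proof of the convergence of $\Xi_m$

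We use the following result of Bloemendal and Virág [6, Theorems 1.3 and 1.6]. Consider a real $p$-variate Wishart matrix with $n$ degrees of freedom and covariance
$$(I_2+B)\oplus I_{p-2},\qquad B=\sqrt{p/n}\,(I_2-\Theta/m_*).$$
Its largest eigenvalue $\lambda$ satisfies $\Pr((\lambda-a)/b\le t)\to\mathcal F(t;\Theta)$. The limit is continuous and depends on $\Theta$ through its eigenvalues. It tends to $0$ when either eigenvalue tends to $-\infty$, and to the $TW_1$ distribution function when both tend to $+\infty$.

With the notation of Lemma B1, define
$$\Xi_m=m_*^{-1/2}\left[\varsigma(s)I+\frac12\sum_l\frac{\eta_l\eta_l^\top-I}{s-s_l}\right].$$
Its law on $\mathcal E_+$ does not depend on the vectors $w_1,w_2$.

**Lemma D1.** *There is a unique finite measure $\nu$ on symmetric $2\times2$ matrices with $\nu\{X:X<\Theta\}=\mathcal F(t;\Theta)$ for every $\Theta$. It has mass $1-\alpha$, and $\nu_m=\Pr(\Xi_m\in\cdot\,,\mathcal E_+)$ converges weakly to $\nu$.*

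*Proof.* Take $w_i=(0,v_i)$, where $O=(v_1,v_2)$ has orthonormal columns in $e^\perp$. The largest eigenvalue of $W(I+OBO^\top)W^\top$ is less than $s^2$ exactly when $s_1<s$ and
$$B^{-1}>O^\top W^\top(s^2-WW^\top)^{-1}WO=O^\top(sG_{22}(s)-I)O.$$
On $\mathcal E_+$, Lemma B1 gives
$$\sqrt p\,O^\top G_{22}(s)O=I+\sqrt{m_*/p}\;\Xi_m+O_\prec(m^{-1/2}).$$
Also $B^{-1}=\sqrt{n/p}\,(I+\Theta/m_*)+O(m^{-2/3})$ and $s/\sqrt p=1+\sqrt{n/p}+O(m^{-2/3})$. Since $m_*^{3/2}(n^{-1/2}+p^{-1/2})=1$, the condition becomes $\Theta>\Xi_m+O_\prec(m^{-1/6})$. Replacing $(n,p)$ by $(n-1,p-1)$ does not affect the cited limit. By continuity of $\mathcal F$,
$$\nu_m\{X<\Theta\}\to\mathcal F(t;\Theta).$$

For large $r$, the set $\{X<rI\}$ carries almost all the mass of $\nu_m$. Within this set, a very negative diagonal entry forces $X<\operatorname{diag}(-r',r')$ or $X<\operatorname{diag}(r',-r')$ only after control of the off-diagonal entry, so we argue with eigenvalues instead. If $X<rI$ has an eigenvalue below $-r'$, then, for $r'$ large in terms of $r$ and $r''$, we have $X<\operatorname{diag}(-r'',4r+4r'')$ whenever the corresponding eigenvector is within angle $\pi/6$ of the first axis. The law $\nu_m$ is invariant under orthogonal conjugation, so this angular event has conditional probability $1/3$. Since $\mathcal F(t;\operatorname{diag}(-r'',4r+4r''))\to0$ as $r''\to\infty$, the sequence $(\nu_m)$ is tight. By the portmanteau theorem and continuity of $\mathcal F$, every subsequential limit has mass $1-\alpha$ and satisfies the stated identity.

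It remains to prove uniqueness. The difference $\mu$ of two such measures satisfies $\mu*\mathbf 1_{\mathcal P}=0$, where $\mathcal P$ is the cone of positive definite matrices. The Laplace transform of $\mathbf 1_{\mathcal P}$ is a constant times $(\det Y)^{-3/2}$. Its Fourier transform is the boundary value of this function, so it is nonzero near every invertible matrix and has full support. If an integrable function annihilates a bounded function by convolution, its Fourier transform vanishes on the support of the Fourier transform of the latter [17, Theorem 9.3]. Applying this to $\mu$ convolved with a Gaussian density gives $\mu=0$. ∎
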